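# The value of merging in a fleet of reconfigurable robots

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider elementary robots that are assembled into larger vehicles to carry loads, in the model of Chaikovskaia, Gayon and Quilliot. Their closed-form fleet size rests on schedules in which vehicles split but never merge. We determine how far such schedules can be improved by merging. Suppose first that the demand is given for the whole horizon. If capacities do not decrease with the vehicle size, forbidding merging multiplies the minimum number of robots by at most 3/2. This constant is the best possible, even when the vehicle size is unrestricted. For arbitrary capacities, the best constant is 2. We also show that the closed-form expression can overestimate the optimum for three load types with unit capacities, and we correct it. Finally, with a demand per period and nondecreasing capacities, the best constant is $1+1/2+\cdots+1/P$, where $P$ is the maximum vehicle size.

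Keywords: Fleet sizing; Reconfigurability; Worst-case analysis; Scheduling; Robots.

## 1. Introduction

A poly-robot is a vehicle made of several elementary robots, called bots. Reconfiguring a fleet of poly-robots involves two different operations. A poly-robot *splits* when it releases some of its bots. Poly-robots *merge* when they meet and dock. Only the second operation requires a rendezvous, so it is natural to ask whether a warehouse can do without it.

Splitting alone suggests a simple policy: carry the largest loads first, and release bots as the loads get smaller. Chaikovskaia et al. use this policy to derive their formula for the size of a reconfigurable fleet. However, it is not always optimal, even with three loads.

In this paper, we compare two scenarios. In the first, the poly-robots are assembled before the first period and may afterwards only split. In the second, they may be reconfigured freely. Our objective is to find the worst-case ratio between the two minimum fleet sizes.

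## 2. Literature review

We review the work on reconfigurable fleets and on related packing problems, then list our contributions.

*Reconfigurable fleets*

Chaikovskaia et al. compare the minimum number of bots with reconfiguration, $N_R$, and without, $N_W$. With $K$ load types and at most $P$ bots per poly-robot, they prove that $N_W-N_R\le PK$. For unit capacities and $K\le3$, they state a formula for $N_R$ (their Theorem 1, equation (6)) and deduce that $N_W-N_R\le K-1$. For a demand per period, they give an example with $N_W/N_R=2$. Bergé et al. (2024) give a 4/3-approximation algorithm for $N_R$. To our knowledge, the cost of forbidding merging has not been studied.

*Packing and scheduling*

Once the trips are chosen, computing $N_R$ is a makespan problem on identical machines. McCormick et al. (2001) solve this problem for two job lengths in polynomial time. Błądek et al. (2015) study the cost of another restriction on the grouping of resources, namely contiguity.

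We borrow two standard techniques. The first is the telescoping analysis of the Next-Fit Decreasing-Height algorithm (Coffman et al., 1980). It gives a factor 2 for our problem and underlies our Lemma 1. The second is the use of weighting functions from bin packing (Johnson et al., 1974), in our Lemma 2.

*Contributions*

In Section 3, we define splitting-only fleets. In Section 4, we show that for three load types the formula of Chaikovskaia et al. gives the splitting-only optimum rather than $N_R$, and we derive $N_R$. Section 5 contains our main result: with monotone capacities and a demand for the whole horizon, the worst-case ratio is exactly 3/2. That section also gives the exact ratios for arbitrary capacities, and for monotone capacities with a demand per period.

## 3. Assumptions and notations

There are $d_k$ loads of type $k$ to be carried within $T$ periods, for $k=1,\dots,K$, and the demands are not all zero. A $p$-bot is a poly-robot of *size* $p$, that is, with $p$ bots, where $1\le p\le P$. In one period it carries up to $c_{pk}$ loads of a single type $k$. Every type can be carried by some poly-robot.

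In each period, a schedule partitions the bots into poly-robots, some of which may be idle. The schedule is *splitting-only* if every poly-robot of period $t+1$ is contained in a poly-robot of period $t$. The poly-robots of period 1, called *roots*, are chosen freely.

| Notation | Meaning |
|---|---|
| $N_R$ | Minimum fleet size with free reconfiguration |
| $N_S$ | Minimum fleet size with splitting only |
| $N_W$ | Minimum fleet size with fixed poly-robots |
| Monotone capacities | $c_{1k}\le c_{2k}\le\cdots\le c_{Pk}$ for all $k$ |
| Unit capacities | $c_{pk}=1$ if $p\ge k$, and $c_{pk}=0$ otherwise |

Clearly $N_R\le N_S\le N_W$, and unit capacities are monotone.

*Example.* Take unit capacities, $P=K=3$, $T=2$ and $(d_1,d_2,d_3)=(0,2,1)$. Table 1 shows optimal schedules. Equation (6) of Chaikovskaia et al. returns 5, whereas $N_R=4$.

| | Period 1 | Period 2 | Bots |
|---|---|---|---|
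| Free reconfiguration | 3-bot (type 3), 1-bot (idle) | 2-bot (type 2), 2-bot (type 2) | 4 |
| Splitting only | 3-bot (type 3), 2-bot (type 2) | 3-bot (type 2), 2-bot (idle) | 5 |

Table 1: An instance where merging saves one bot

*Discussion of assumptions.* Except in Section 5.2, loads may be carried in any period. By reversing time, $N_S$ is then also the minimum size of a fleet that may merge but never split. Monotonicity means that attaching a bot never reduces what a vehicle can carry.

## 4. Minimum number of bots for three load types

With unit capacities and three load types, both scenarios have closed forms.

**Theorem 1 (Unit capacities)** *Assume unit capacities, $P=K=3$ and $d_3\ge1$. Let $V=d_1+2d_2+3d_3$. Then*

$$N_S=\max\left\{\left\lceil\frac VT\right\rceil,\ \left\lceil\frac{d_3}T\right\rceil+2\left\lceil\frac{d_2+d_3}T\right\rceil\right\},\tag{1}$$

$$N_R=\max\left\{\left\lceil\frac VT\right\rceil,\ 3\left\lceil\frac{d_3}T\right\rceil,\ 2\left\lceil\frac{d_2+d_3}T\right\rceil,\ \left\lceil\frac32\left\lceil\frac{d_2+2d_3}T\right\rceil\right\rceil\right\}.\tag{2}$$

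*The expression given for $N_R$ by Chaikovskaia et al. equals (1).*

The proof is in Appendix A. Their argument overlooks the fact that bots released by different poly-robots can form a new 2-bot.

## 5. Splitting-only versus reconfigurable fleet

We now bound the gain from merging for any number of load types.

**Theorem 2 (General case)** *For arbitrary capacities,*

$$N_S\le N_R+\min(P,N_R)-1.\tag{3}$$

*For every $P\ge3$, some instance with unit capacities has $N_S-N_R=P-1$. For every integer $q\ge2$, some instance with 0-1 capacities has $N_S/N_R\ge2-5/q$.*

The proof is in Appendix B. The best constant for arbitrary capacities is therefore 2. For $P=K=3$, expression (1) exceeds $N_R$ by at most two bots, and this error does occur.

With monotone capacities, the schedule that proves (3) needs no splitting. The bound $N_W-N_R\le K-1$ of Chaikovskaia et al. thus remains valid for unit capacities with $P=K$, and it holds for every $K$.

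### 5.1. Monotone capacities

The instances that approach the factor 2 force a poly-robot to release bots in groups too small to be used. With monotone capacities, it can keep these bots until they form a useful vehicle.

**Theorem 3 (Monotone capacities)** *For monotone capacities,*

$$N_S\le\tfrac32N_R.\tag{4}$$

*For every integer $q\ge2$, there are instances with unit capacities such that*

*(i) $T=2$, $N_R=2q$ and $N_S=3q-1$;*

*(ii) $N_R=2q$ and $N_S\ge3q-1$, whatever the value of $P\ge2q$.*

The constant 3/2 therefore cannot be lowered, and (4) is within one bot of the worst case for every even $N_R\ge4$. We describe the two instances below. Statement (ii) and inequality (4) are proved in Appendix C.

*Example with three loads*

Take $P=K=2q-1$ and $T=2$, with one load of type $2q-1$ and two loads of type $q$. Some period has two loads, so $N_R\ge2q$. Carrying the two smaller loads in the same period gives $N_R=2q$.

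With splitting only, the bots of one root cannot carry two of these loads at the same time. We need a root of size $2q-1$ and another of size at least $q$. Two such roots suffice, so $N_S=3q-1$.

*Example with unrestricted vehicle size*

The previous gap disappears if a root of size $2q$ is allowed. The next one does not. Take $K=2q$, $n_i=(3q+1)^{q-i}$ for $i=0,\dots,q$, and $T=n_0+\cdots+n_q$. There are $n_0$ loads of type $2q$. For each $i\ge1$, there are also $n_i$ pairs made of a load of type $2q-i$ and a load of type $i$. Giving one period to each pair and to each load of type $2q$ shows that $N_R=2q$.

### 5.2. Demand per period

We now suppose that $d_{kt}$ loads of type $k$ must be carried in period $t$. The large loads can no longer be served first, and no factor independent of $P$ remains. Let $H_P=1+1/2+\cdots+1/P$.

**Theorem 4 (Demand per period)** *For monotone capacities and a demand per period,*

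$$N_S\le N_W\le H_P\,N_R.$$

*For every $P$, both inequalities are equalities for some instance with unit capacities and $K=T=P$.*

The proof is in Appendix D. In particular, the ratio 2 found by Chaikovskaia et al. for this variant is exceeded as soon as $P\ge4$, even with unit capacities.

## 6. Conclusion

We have measured what a reconfigurable fleet loses when its vehicles cannot merge. With a demand for the whole horizon, the worst-case factor is 3/2 for monotone capacities and 2 in general, and the loss never exceeds $P-1$ bots. With monotone capacities and a demand per period, the factor is $H_P$, the same as for a fleet that is never reconfigured.

It remains open to find the worst-case factor as a function of $P/N_R$. It would also be useful to extend (2) to four load types.

## Appendix A. Proof of Theorem 1

### Appendix A.1. Splitting only

Let $x_3=\lceil d_3/T\rceil$, $x_2=\lceil(d_2+d_3)/T\rceil-x_3$ and $M=3x_3+2x_2$. The bots of one root carry at most one load of type 2 or 3 per period. So there are at least $x_3$ roots of size 3, and at least $x_2+x_3$ roots of size 2 or 3. Hence $N_S\ge M$. Also $N_S\ge\lceil V/T\rceil$.

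Conversely, let $N=\max(M,\lceil V/T\rceil)$. Form $x_3$ roots of size 3, $x_2$ of size 2 and $N-M$ of size 1. Distribute the loads of type 3, then those of type 2, with at most $T$ per root. Each root carries them by decreasing type and releases the bots it no longer needs as 1-bots. There remains room for $NT-2d_2-3d_3\ge d_1$ loads of type 1. This proves (1).

Equation (6) of Chaikovskaia et al. reads $M+\lceil(d_1-2d_1'-d_2')^+/T\rceil$, where $d_2'=x_3T-d_3$ and $d_1'=d_2'-d_2+x_2T$. Since $d_1-2d_1'-d_2'=V-MT$, it equals (1).

### Appendix A.2. Free reconfiguration

An integer $N$ is at least the right-hand side of (2) if and only if

$$V\le TN,\quad d_3\le T\lfloor N/3\rfloor,\quad d_2+d_3\le T\lfloor N/2\rfloor,\quad d_2+2d_3\le T\lfloor2N/3\rfloor.$$

These conditions are necessary, since each is a sum of inequalities valid in every period. Assume that they hold. Let $q=\lfloor N/3\rfloor\ge1$, and let $\alpha$ and $\beta$ be the smallest and largest integers in $[0,q]$ with the parity of $N$. A period with $y_t$ loads of type 3 has room for $\lfloor(N-3y_t)/2\rfloor$ loads of type 2. We choose the $y_t$ with sum $d_3$ as follows.

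- If $T\alpha\le d_3\le T\beta$, take them in $[\alpha,\beta]$, all but at most one equal to $\alpha$ or $\beta$. The total room is $\lfloor(TN-3d_3)/2\rfloor$.
- If $d_3<T\alpha$, then $N$ is odd. Take $y_t\in\{0,1\}$. The total room is $T\lfloor N/2\rfloor-d_3$.
- If $d_3>T\beta$, then $\beta=q-1$ and $N=3q+1$. Take $y_t\in\{q-1,q\}$. The total room is $2(Tq-d_3)=T\lfloor2N/3\rfloor-2d_3$.

In each case the room is at least $d_2$. The loads of type 1 fit because $V\le TN$. ∎

## Appendix B. Proof of Theorem 2

*Upper bound.* Fix an optimal schedule with free reconfiguration. A *trip* is the task of one working poly-robot in one period, and its size is that of the poly-robot. Let $a_1\ge a_2\ge\cdots$ be the sizes of the trips, followed by zeros. *Column* $j$ consists of the trips $a_{(j-1)T+1},\dots,a_{jT}$, and $r_j=a_{(j-1)T+1}$.

Give column $j$ to a root of size $r_j$, which releases its surplus bots before each trip. Since $Tr_{j+1}\le a_{(j-1)T+2}+\cdots+a_{jT+1}$, we have

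$$T\sum_{j\ge2}r_j\le\sum_{i\ge2}a_i<TN_R.$$

Together with $r_1\le\min(P,N_R)$, this proves (3).

*Difference $P-1$.* Take unit capacities, $K=T=P\ge3$, $d_P=(P-1)^2$, $d_{P-1}=P$ and no other loads. Then $N_R\le P(P-1)$: use $P-1$ periods for type $P$ and one for type $P-1$.

The bots of one root carry at most one load per period. Since $d_P>(P-2)T$, at least $P-1$ roots have size $P$. Since $d_P+d_{P-1}>(P-1)T$, at least $P$ roots have size at least $P-1$. So $N_S\ge P(P-1)+P-1$, and (3) gives $N_S-N_R=P-1$.

*Ratio close to 2.* Take $P=K=q^2$, with $c_{pk}=1$ if $p=k$ and $0$ otherwise. Let $T=q^3+P-q$, $d_q=q^4$, $d_k=1$ for $q<k\le P$, and $d_k=0$ for $k<q$. Using $q^3$ periods for type $q$ and one for each other load gives $N_R=P$.

Consider a splitting-only schedule with $N_S<2P$ bots. As $d_q>(q-1)T$, some period has at least $q$ poly-robots of size $q$. They contain at least $P$ bots in total.

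For each $k>q$, choose a poly-robot of size $k$ that occurs in the schedule. These $P-q$ sets of bots are pairwise nested or disjoint, so they form a forest under inclusion. The *private part* of a node consists of its bots that are in none of its children. Private parts are disjoint, so at most $N_S/q$ nodes have a private part of $q$ bots or more. These nodes include all the leaves, so at most $N_S/q$ nodes have several children.

Hence at least $P-q-2N_S/q\ge P-5q$ nodes have one child and a nonempty private part of fewer than $q$ bots. A $q$-bot meeting such a part would lie inside the node. It would also be disjoint from the child, since it can neither contain the child nor lie inside it. It would thus lie in the private part, which is too small. So these bots are never in a $q$-bot, and $N_S\ge2P-5q$. ∎

## Appendix C. Proof of Theorem 3

### Appendix C.1. The example with unrestricted vehicle size

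Suppose that a splitting-only schedule uses $N\le3q-2$ bots. There are $T+1$ loads of type at least $q$, so there is a first period $\tau$ with two poly-robots of size at least $q$. Some root has size at least $2q$, so $\tau>1$.

In period $\tau-1$ there is exactly one poly-robot of size at least $q$. Its size $M$ satisfies $2q\le M\le3q-2$. Let $j=3q-M$, so that $2\le j\le q$.

From period $\tau$ on, every poly-robot has size at most $M-q=2q-j$. Before $\tau$, one poly-robot has size at least $M$ and the others have size at most $N-M\le j-2$. The loads of types $2q,\dots,2q-j+1$ therefore occupy the largest poly-robot during $n_0+\cdots+n_{j-1}$ periods before $\tau$. No load of type $j-1$ is carried in these periods.

The other periods carry at most $3q(n_j+\cdots+n_q)=n_{j-1}-1$ loads. But there are $n_{j-1}$ loads of type $j-1$, a contradiction. ∎

### Appendix C.2. Preliminaries for the upper bound

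We keep the trips and columns of Appendix B, and call the periods of the optimal schedule its *rows*. By monotonicity, a trip can be performed by any poly-robot at least as large.

Divide all sizes, including $P$, by $N_R$. Each row then has total size at most 1, and we may assume $P\le1$. By (3), we may also assume $P>1/2$. We seek roots of size at most $P$ and of total size at most 3/2.

We allow poly-robots of real size. To recover whole numbers of bots, go backwards in time. Shrink each poly-robot to the larger of its trip and the total size of its already shrunk pieces in the next period. No size increases, and surplus bots are released as idle 1-bots.

Let
$$B=\min(P,\tfrac32-P),\qquad A=\tfrac32-B.$$
Then $1/2\le B\le3/4\le A$. We have $A=P$ if $P\ge3/4$, and $B=P$ otherwise.

A trip is *giant* if its size exceeds $B$. Let $g$ be the number of giants, and $\beta$ the number of trips larger than 1/2. Then $g\le\beta\le T$, and $g=0$ if $P\le3/4$. Put
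$$n=T-g,\quad u=a_{2T-n+1},\quad r=a_{2T+1},\quad s=a_{2T+n+1},\quad\theta=\tfrac12-r.$$

A row has at most one trip larger than 1/2 and at most two larger than 1/3. It has at most three larger than 1/4, and at most two if one exceeds 1/2. Therefore

$$\text{at most }3T-\beta\text{ trips are larger than }1/4,\tag{C.1}$$

and $u\le1/2$, $r\le1/3$, $s\le1/4$, $\theta\ge1/6$.

The first $2T$ trips are *large*. The other trips of size greater than $\theta$ are *medium*, and $m$ denotes their number.

*Filling a poly-robot.* Consider a poly-robot of size $W$, available from some period until $T$. Suppose that it has one *main trip* $b_t\le W$ in each of these periods, in nonincreasing order. Trips not yet assigned are *waiting*. We *fill* the poly-robot as follows.

For $i=1,2,\dots$, let $w_i$ be the size of the largest waiting trip. In the first period with $b_t+w_1+\cdots+w_i\le W$, detach a piece of size $w_i$. Give this piece the largest waiting trips, one per period until $T$. Stop when no trip is waiting or no such period exists.

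The *work* of a poly-robot in a period is the total size of the trips performed in that period by it and by the pieces detached from it.

**Lemma 1** *Suppose that a trip is still waiting after the filling, and let $\omega$ be the size of the largest one. The work in period $t$ is at least $\max(b_t,W-w_1)$. If $b_t+w_1\le W$, it is also at least $b_t+\omega$.*

*Proof.* If exactly $i$ pieces have been detached by period $t$, then $b_t+w_1+\cdots+w_{i+1}>W$. The $j$-th piece performs trips of size at least $w_{j+1}$. So the work is at least $b_t+w_2+\cdots+w_{i+1}>W-w_1$. If $b_t+w_1\le W$, then $i\ge1$, and $w_2\ge\omega$. ∎

**Lemma 2** *Assume $m\ge1$, and let $x=m-n$.*

*(a) For $1\le k\le m$, at least $k$ large trips have size at most $(1-a_{2T+k})/2$. In particular, $a_{2T-k+1}+r\le3/4$.*

*(b) If $x>0$, then $x\le n$ and $a_{2T-x+1}\le1/3$.*

*(c) If $x>0$ and $B\ge7/12$, at least $2x$ medium trips have size at most 5/18.*

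*Proof.* Since $m\ge1$, we have $r>1/4>\theta$. Suppose that a row has $\ell$ large and $\mu$ medium trips. As $2r+2\theta=1$, $r+4\theta\ge1$ and $6\theta\ge1$, the pair $(\ell,\mu)$ is componentwise at most one of
$$(3,0),\quad(2,1),\quad(1,3),\quad(0,5).\tag{C.2}$$
If the row contains a giant, the pair is at most $(2,0)$ or $(1,2)$.

(a) Let $\sigma=a_{2T+k}$, and consider only the first $2T+k$ trips. Call a large trip *heavy* if it exceeds $(1-\sigma)/2$. A row with two heavy trips contains no third trip.

Let $\delta=1/4$ if $\sigma>1/5$, and $\delta=1/6$ otherwise. Give weight $1/2$ to heavy trips, $1/2-\delta$ to the other large trips, and $\delta$ to medium trips. Every row has weight at most 1:

- If $\sigma>1/5$, a row has at most four trips. It has at most three if one is heavy, because $(1-\sigma)/2+3\sigma>1$.
- If $\sigma\le1/5$, heavy trips exceed 2/5 and $r>1/2-\sigma\ge3/10$. So a row with three large trips has no heavy one, and the bound follows from (C.2).

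If $k'$ large trips are not heavy, the total weight is $T+\delta(k-k')$. Hence $k'\ge k$. Finally, $(1-\sigma)/2+r\le1/4+3r/2\le3/4$.

(b) Let $\gamma=0$ for a row with a giant and $\gamma=1$ otherwise. Summing $\mu+2(\ell-2)-\gamma$ over the rows gives $x$. This term is 1 if $\ell=3$ and at most 0 otherwise. So at least $x$ rows have three large trips. Such a row has no giant, and has a large trip of size at most 1/3.

(c) Summing $\ell+\mu-2-\gamma$ over the rows also gives $x$. The term is positive in three situations.

- The row has a giant and two medium trips. The term is 1, and both medium trips are smaller than $1-7/12-1/6=1/4$.
- $\ell+\mu=4$. The term is 1. The two smallest of these trips are medium and at most 5/18, since $3\cdot5/18+1/6=1$.
- $\mu=5$. The term is 2, and four of these trips are at most 1/4, since $2/4+3/6=1$.

Each row thus supplies at least twice its term. ∎

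### Appendix C.3. Construction of the schedule

We distinguish five cases. In each, we build a schedule and suppose that some trip is still waiting at the end. We then divide the work into $T$ groups, each of total size at least 1. This is a contradiction, since all the trips together have size at most $T$. The groups are the periods unless stated otherwise.

**Case 1: $P\ge3/4$ and $m\le n$.**

Use a root of size $B$ with main trips $a_{g+1},\dots,a_{g+T}$. Use a root of size $A$ whose main trips are the giants and the $n$ smallest large trips. Fill the root of size $A$, then the other.

If $m\ge1$, Lemma 2(a) shows that the first piece exists during the last $m$ periods. So no medium trip waits after the first filling. By Lemma 1, each period has work at least $(A-r)+(B-\theta)=1$.

**Case 2: $P>7/8$ and $m>n$.**

Let $x=m-n$ and $v=a_{2T-x+1}$. By Lemma 2, $x\le n$, $v\le1/3$ and $u+r\le3/4$.

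If $v+r+s\le A$, use the schedule of Case 1. The first piece exists during the last $n$ periods. The second has size at most $s$ and exists during the last $x$ periods. So no medium trip waits after the first filling, and we conclude as before.

Assume now $A<v+r+s$. Then $B>11/12-r\ge7/12$, and $2B-\theta>4/3-r\ge1$. Keep the root of size $B$ and its main trips. The root of size $A$ performs the giants, then splits into two parts for the last $n$ periods.

- A part of size 1/3 performs the $x$ smallest large trips and the $n-x$ largest medium trips.
- A part of size $A-1/3$ performs the $n-x$ remaining large trips, which are at most 1/2. It then splits into pieces of sizes 5/18 and 1/4. This is possible since $A-1/3>13/24>5/18+1/4$. By Lemma 2(c) and $s\le1/4$, these pieces can perform the $2x$ remaining medium trips.

Fill the root of size $B$. Its work is always at least $\max(r,B-\theta)$. Group its $T$ periods with the other trips as follows.

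- $g$ groups receive a giant, and total more than $2B-\theta>1$.
- $n-x$ groups receive a large trip of size at least $v$ and a medium trip of size at least $s$. They total more than $(A-r)+(B-\theta)=1$.
- $x$ groups receive one large and two medium trips, and total more than $2r+2\theta=1$.

*Further notation for $P<3/4$.* Here $B=P$, $n=T$ and $(u,r,s)=(r_2,r_3,r_4)$. If $\sum_{i\ge2}r_i\le A$, the schedule of Appendix B suffices. Otherwise, let $j\ge2$ be the largest index with $r_2+\cdots+r_j\le A$, and let $w=r_{j+1}$.

**Case 3: $P<3/4$ and $w\le\theta$.**

Let $\Sigma=r_3+\cdots+r_j$, which is zero if $j=2$. Columns 1 and 2 are the main trips of roots of sizes $B$ and $D=\min(B,A-\Sigma)$. Columns $3,\dots,j$ go to roots of sizes $r_3,\dots,r_j$, whose total work per period is at least $\Sigma-r+w$.

Fill the first two roots. Their total work per period is at least $A+B-\Sigma-2w$. If $D=A-\Sigma$, this is immediate from Lemma 1. If $D=B$, the second root has work at least $B-w$, and the first at least $r_2>A-\Sigma-w$. Each period therefore has work at least $3/2-r-w\ge1$.

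**Case 4: $P<3/4$, $w>\theta$ and $j=2$.**

Here $r>1/4$ and $A<u+r\le5/6$, so $B>2/3$. Let $\lambda$ be the number of large trips of size at most $B-r$, and let $k=\min(\lambda,T-\beta)$. Use three roots.

- Root 1 has size $B$. Its main trips are the $T-k$ largest and the $k$ smallest large trips.
- Root 2 has main trips $a_{T-k+1},\dots,a_{2T-k}$. Its size is $D=1/2$ if $k=T-\beta$, and $D=a_{T-k+1}$ otherwise. In both cases $u\le D\le1/2$.
- Root 3 has size $C=A-D$. Thus $1/4<1-B\le C<r$.

Let $e$ be the number of trips that exceed $C$ and are not large. They are medium, and $e\le T-\beta$ by (C.1). By Lemma 2(a), at least $e$ large trips have size at most $(1-C)/2\le B/2\le B-r$. Hence $e\le k$.

Fill root 1. Its first piece exists during the last $k$ periods, so all trips still waiting are at most $C$. Give the next $T$ trips to root 3 as main trips, and let $\omega$ be the size of the following one. Fill roots 3 and 2. In every period, root 3 has work at least $\max(\omega,C-\omega)\ge C/2$, and root 2 at least $D-\omega$.

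Each group contains one period of each root. Match the last $k$ periods of root 1 with the first $k$ periods of root 2. These groups total at least
$$(r+\omega)+u+(C-\omega)>A+C>1.$$

If $k=T-\beta$, each other group totals more than $1/2+(1/2-\omega)+\omega=1$.

Otherwise $k=\lambda$. In each other group, root 1 contributes at least $a_{T-k}\ge D$ and root 2 more than $B-r$. Since $D\ge u>A-r$, the group totals at least
$$D+B-r+\frac{A-D}2=\frac34+\frac{B+D}2-r>\frac32-\frac{3r}2\ge1.$$

**Case 5: all remaining instances.**

If $P<3/4$, then $w=a_{jT+1}$ is medium and $j\ge3$. Lemma 2(b) gives $m\le2T$, so $j=3$. Thus $m>n$ in all remaining instances, and either
$$3/4\le P\le7/8,\qquad\text{or}\qquad P<3/4\ \text{ and }\ u+r+s>A.$$

We have $r+s>1/2$ and $u\ge r>1/4$. By Lemma 2, $n\ge1$ and $u+r\le A$. Put
$$D=\min(B,A-u)\ge r,\qquad E=\min(B,A-r)\ge u.$$

We claim that
$$u+\max(r,B-s)+(D-s)\ge1.\tag{C.3}$$
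If $D=A-u$, the left-hand side is at least $3/2-2s\ge1$. Otherwise $D=B<A-u$. This excludes $3/4\le P\le7/8$, where $A-u<5/8\le B$. So $u+r>A-s$, and the left-hand side is again at least $3/2-2s$.

We use a root of size $B$, called the *first root*, and two *parts* that work during the last $n$ periods. Each part has size at most $B$, and their sizes total at most $A$. If $P<3/4$, the parts are roots. Otherwise, they come from a root of size $A$ that first performs the giants.

The main trips of part 2 are $a_{2T+1},\dots,a_{2T+n}$, all in $[s,r]$. The first root and part 1 share the large trips that are not giant. All waiting trips are then at most $s$, so the first root has work at least $B-s$ once filled. If $g>0$, then $B\ge5/8$. Hence

$$\text{a giant and any period of the first root total more than }2B-s\ge1.\tag{C.4}$$

Among the $n$ smallest large trips, let $y$ be the number of size at most $B-s$. Among the main trips of part 2, let $z$ be the number of size at most $D-s$.

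*Subcase $z\ge y$.* The first root has main trips $a_{g+1},\dots,a_{g+T}$, all at least $u$. Part 1 has size $u$, and its main trips are the $n$ smallest large trips. Part 2 has size $D$. Fill part 2, let $\omega$ be the size of the largest trip still waiting, and fill the first root.

The first $g$ periods are covered by (C.4). In the next $n-z$ periods, the main trips of parts 1 and 2 exceed $B-s$ and $D-s$ respectively, so (C.3) applies. In the last $z$ periods, Lemma 1 gives work at least $(B-\omega)+r+(s+\omega)>1$.

*Subcase $z<y$.* Let $h$ be the number of trips with size in $(E,B]$. Since $u\le E$, we have $h\le T$. The main trips of the first root are these $h$ trips and the $T-h$ smallest large trips. Part 1 has size $E$ and main trips $a_{g+h+1},\dots,a_{T+h}$. Part 2 has size $r$. Fill the first root, let $\omega$ be the size of the largest trip still waiting, and fill part 1.

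Call a period of the first root *good* if its main trip exceeds $E$ or is at most $B-s$. Consider a group made of a good period and any one period of each part. It totals at least $(B-s)+r+s=B+r$. It also totals at least $E+r+s$. This is clear if the main trip exceeds $E$, and otherwise Lemma 1 gives at least $(r+\omega)+(E-\omega)+s$.

If $E=B$, the second bound exceeds 1. If $E=A-r$, the two bounds add up to $3/2+r+s>2$. So such a group always totals more than 1.

At most $(T-h-y)^+$ periods of the first root are not good. Group the giants with $g$ periods of the first root, using first those that are not good, and apply (C.4). At most $(n-h-y)^+$ periods that are not good remain.

Part 1 has at least $n-h$ main trips of size at least $u$. Part 2 has $n-z\ge n-y$ main trips larger than $D-s$. So each remaining period that is not good can be grouped with one period of each kind, and (C.3) applies. The other periods are good and are grouped with the remaining periods of the two parts.

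This completes the five cases and proves (4). ∎

## Appendix D. Proof of Theorem 4

For the upper bound, we use the classical description of the smallest Young diagram that contains all partitions of an integer. Form a fixed fleet with exactly $\lfloor N_R/p\rfloor$ poly-robots of size at least $p$, for each $p\le P$. It has $\sum_p\lfloor N_R/p\rfloor\le H_PN_R$ bots.

In any period, an optimal reconfigurable schedule has at most $\lfloor N_R/p\rfloor$ trips of size at least $p$. Matching trips and poly-robots by decreasing size shows that the fixed fleet can perform them.

For the lower bound, take unit capacities, $K=T=P$, and $N$ divisible by $1,\dots,P$. The only demand in period $t$ is $N/t$ loads of type $t$. Then $N_R=N$, and there are $H_PN$ loads.

In a splitting-only schedule, the bots that form a $p$-bot in period $t$ carry at most $(p-t+1)^+$ loads from period $t$ on. We prove this by backward induction on $t$. If $p<t$, they carry nothing. Otherwise they carry at most one load in period $t$. If $t<T$, they then form pieces of sizes $p_i$, which carry at most $\sum_i(p_i-t)^+\le p-t$ further loads.

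Taking $t=1$, a root of size $p$ accounts for at most $p$ loads. Hence $N_S\ge H_PN$. ∎

## References

P. Bergé, M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Approximation algorithms for job scheduling with reconfigurable resources. arXiv:2401.00419, 2024.

I. Błądek, M. Drozdowski, F. Guinand, and X. Schepler. On contiguous and non-contiguous parallel task scheduling. *Journal of Scheduling*, 18(5):487–495, 2015.

M. Chaikovskaia, J.-P. Gayon, and A. Quilliot. Optimization of a fleet of reconfigurable robots. Manuscript, LIMOS, Université Clermont Auvergne.

E. G. Coffman, Jr., M. R. Garey, D. S. Johnson, and R. E. Tarjan. Performance bounds for level-oriented two-dimensional packing algorithms. *SIAM Journal on Computing*, 9(4):808–826, 1980.

D. S. Johnson, A. Demers, J. D. Ullman, M. R. Garey, and R. L. Graham. Worst-case performance bounds for simple one-dimensional packing algorithms. *SIAM Journal on Computing*, 3(4):299–325, 1974.

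S. T. McCormick, S. R. Smallwood, and F. C. R. Spieksma. A polynomial algorithm for multiprocessor scheduling with two job lengths. *Mathematics of Operations Research*, 26(1):31–49, 2001.
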